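# How far can the conditioning of a linear algebraic system be improved at the exact discrepancy level? A worst-case cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of linear algebraic equations (SLAE) with condition number $\nu$ can be regularized by changing the singular values of its matrix until the discrepancy reaches the error level of the data. We find how small a condition number can be guaranteed in this way. Let the solution lie in a ball, and let $\varepsilon$ be the relative error level. If $\varepsilon\to0$, $\nu\varepsilon\to\infty$ and the ratios of neighbouring singular values tend to one, the least worst-case condition number is asymptotically $\big(\nu/((11+5\sqrt5)\varepsilon^2)\big)^{1/3}$. The least normalized Lipschitz constant of an arbitrary nonlinear method with the same discrepancy has the same asymptotics. If the error must also stay within a fixed multiple $C\ge3$ of the radius of the ball, the exact order becomes $(\nu/\varepsilon)^{1/2}$. By comparison, the worst-case condition number of Leonov's minimal pseudoinverse method is at least $2\nu/3$. The results are extended to smooth solutions and to higher discrepancy levels, and methods attaining the bounds are given.

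## 1. Introduction

An ill-conditioned SLAE with an inexact right-hand side is usually solved by passing to another, more stable system. Tikhonov regularization and the truncated singular value decomposition (TSVD) are the standard examples [1, 2]. In both, the new matrix is commonly selected by the discrepancy principle.

A.S. Leonov [3] proposed to make the condition number of the new matrix the object of the construction. His scheme enlarges or discards singular values for as long as the discrepancy does not exceed the error level $\delta$. For its main implementation, the MPMI method, he obtained a reduction of the condition number by the factor $3/2$ when the parameter falls on a jump of the discrepancy function. This raises the question of what the best method of this kind can guarantee.

We show that the answer is a fractional power of the original condition number $\nu$. Let the solution belong to a source class of smoothness $p\ge0$, let $\varepsilon\le1$ be the relative error level, and put $\nu_0=\varepsilon^{-1/(p+1)}$. Suppose that the ratios of neighbouring singular values are bounded and that $\nu/\nu_0$ is large. When $A$ is replaced by a matrix $B$ with the same singular vectors, the least worst-case value of $\|A\|\,\|B^+\|$ has the following order. The constants in the two error requirements are fixed and are at least 3.

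| Requirement besides discrepancy $\le\delta$ | Any $p\ge0$ | Ball, $p=0$ |
|---|---|---|
| None | $(\nu/\varepsilon^2)^{1/(2p+3)}$ | $(\nu/\varepsilon^2)^{1/3}$ |
| Error of optimal order on the given class | $(\nu/(\nu_0\varepsilon^2))^{1/(2p+2)}$ | $(\nu/\varepsilon)^{1/2}$ |
| Stability in the sense of (10) below | $\min\{(\nu/\varepsilon)^{1/(p+2)},(\nu/\varepsilon^2)^{1/(2p+2)}\}$ | $(\nu/\varepsilon)^{1/2}$ |

For the first row we obtain the sharp constant, and also an exact formula valid for every matrix. All three lower bounds extend well beyond the scheme of [3]. They hold for Tikhonov regularization with any data-dependent stabilizer, for least squares on any data-dependent subspace, and for the Lipschitz constant of any nonlinear method.

Sect. 2 fixes the notation and reviews earlier methods. Sect. 3 contains three lemmas. The lower bounds and the cube-root law are proved in Sect. 4, and methods attaining them are constructed in Sect. 5. A numerical illustration and conclusions are given in Sect. 6.

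## 2. On some methods that change the singular values

Consider the SLAE $Az=\bar u$ with a real matrix of rank $r\ge2$ and nonzero singular values $\rho_1\ge\dots\ge\rho_r$. Vector norms are Euclidean and matrix norms are spectral. Write $\nu_s(B)=\|B\|\,\|B^+\|$ and
$$\nu=\nu_s(A)=\rho_1/\rho_r,\qquad \Lambda=\max_{k<r}\rho_k/\rho_{k+1}.$$
We seek the normal pseudosolution $\bar z=A^+\bar u$ from a vector $u$ with $\|u-\bar u\|\le\delta$. The approximation $z$ must satisfy the discrepancy inequality
$$\|Az-u\|^2\le\tau^2\delta^2+\|AA^+u-u\|^2,\qquad \tau^2=1+\eta,\quad 0\le\eta\le1. \tag{1}$$
We call $\eta=0$ the *exact level*. Every method in the scheme of [3] satisfies (1) at this level [3, Remark 1].

For $p\ge0$ and $R>0$ put
$$M=M_{p,R}=\{(A^TA)^{p/2}w:\ w\perp\ker A,\ \|w\|\le R\},$$
$$\varepsilon=\frac{\delta}{R\rho_1^{p+1}},\qquad \nu_0=\varepsilon^{-1/(p+1)},\qquad \omega=R^{1/(p+1)}\delta^{p/(p+1)}.$$
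We always assume $0<\varepsilon\le1$. The number $\omega$ is the classical optimal order of accuracy on $M$ [2]. If (1) is not required, TSVD reaches this order with condition number at most $\nu_0$.

A pair $(\bar z,u)$ is *admissible* if $\bar z\in M$ and $\|AA^+u-A\bar z\|\le\delta$. Let $\mathcal U$ be the set of all $u$ occurring in admissible pairs. A *method* is any map $u\mapsto z(u)$ that satisfies (1) on $\mathcal U$. It is *spectral* if $z(u)=B(u)^+u$, where $B(u)$ is obtained from the singular value decomposition of $A$ by replacing $\rho_1,\dots,\rho_r$ with numbers $\sigma_k(u)\ge0$. These numbers may depend on the data in any way.

**Normalization.** Inequality (1) is equivalent to $\|Az-AA^+u\|\le\tau\delta$. Our lower bounds use only data in the range of $A$, and our methods use only $AA^+u$. Projecting $z$ onto $(\ker A)^\perp$ preserves (1) and increases none of the quantities estimated below. We can therefore pass to singular bases, rescale, and assume from now on that
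$$A=\mathrm{diag}(\rho_1,\dots,\rho_r),\quad \rho_1=R=1,\quad \rho_r=1/\nu,\quad \delta=\varepsilon,\quad \omega=\varepsilon\nu_0=\nu_0^{-p}.$$
Admissible pairs and condition (1) then take the form
$$\bar z=A^pw,\quad u=A\bar z+\xi,\quad \|w\|\le1,\quad\|\xi\|\le\varepsilon;\qquad \|Az-u\|\le\tau\varepsilon. \tag{2}$$
The coordinate vectors are denoted by $e_k$. We will use the interpolation inequality
$$\|A^pv\|\le\|A^{p+1}v\|^{p/(p+1)}\|v\|^{1/(p+1)}. \tag{3}$$

The scheme of [3] consists of spectral methods with $\sigma_k=\rho_kx_k(h)$, where $h$ is found from the discrepancy. In the MPMI method, $1\le x_k(h)\le3/2$ for $h\le\frac{27}{16}\rho_k^4$, and $x_k(h)=0$ for larger $h$.

**Example 1.** *The worst case of the MPMI method.* Let $\rho_k^{p+1}>(\tau-1)\varepsilon$, and take $\bar z=\rho_k^pe_k$, $\xi=\varepsilon e_k$. Then $u_k>\tau\varepsilon$, so (2) forbids $\sigma_k=0$. Hence $0<\sigma_k\le\frac32\rho_k$ and $\sigma_1\ge1$, which gives $\nu_s(B)\ge2/(3\rho_k)$. At the exact level we may take $k=r$ and obtain
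$$\nu_s(B)\ge\tfrac23\nu,\qquad \|z\|\ge\tfrac23\varepsilon\nu .$$
The same bounds hold for any $\bar z$ with $\bar z_r>0$ and $\xi=\varepsilon e_r$. For TSVD the factor $2/3$ is replaced by 1. $\square$

Several earlier works are close to our subject. Vainikko studied the accuracy of the discrepancy principle for general filters [4] and the special difficulties of the exact, or critical, level [5]. Regińska [6] related the regularization parameter to the conditioning of the discrete problem. Fuhry and Reichel [7] used the filter $\min\{1,\rho_k^2/h^2\}$. Noschese and Reichel raised some of the small singular values to a common level [8], and compared the condition numbers of several modified Tikhonov methods at a given parameter value [9].

The filters in Sect. 5 are variants of those in [7, 8]. What we add is a worst-case estimate of the condition number that the discrepancy principle selects, together with matching lower bounds. We know of no earlier lower bounds of this kind.

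## 3. Auxiliary statements

Put
$$\varphi_p(x)=\frac{x^{2p+1}(1-x)^2}{2-x},\qquad \gamma_p=\max_{0\le x\le1}\varphi_p(x)=\varphi_p(x_p),\qquad \bar\gamma=\gamma_p\Lambda^{-2p-1}.$$
Clearly $0<\gamma_p\le x_p<1$. For $p=0$ the maximum point solves $x^2-3x+1=0$, so
$$x_0=\frac{3-\sqrt5}{2},\qquad \gamma_0=\frac{2}{11+5\sqrt5}.$$
We also write $Q_K=\mathrm{diag}\big((1-K\rho_k)_+\big)$, where $a_+=\max\{a,0\}$.

The first lemma applies the standard device of averaging over a symmetry group.

**Lemma 1.** *Let a method $z$ have Lipschitz constant at most $K$ on $\mathcal U$. Then there is a method $\hat z(u)=G(u)u$ with diagonal matrices $G(u)$ and $\|G(u)\|\le K$. If, for some function $E$, the bound $\|z(u)-\bar z\|\le E(\|\bar z\|)$ holds for all admissible pairs, then it also holds for $\hat z$.*

Proof. Let $D$ run over the diagonal matrices with entries $\pm1$. They commute with $A$ and map admissible pairs to admissible pairs. Hence each map $u\mapsto Dz(Du)$ satisfies the same discrepancy, error and Lipschitz bounds as $z$. By convexity of the norm, so does
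$$\hat z(u)=2^{-r}\sum_D Dz(Du).$$
Moreover, $\hat z(Du)=D\hat z(u)$. If $D$ changes only the $k$th sign, then
$$2|\hat z_k(u)|=\|\hat z(u)-\hat z(Du)\|\le2K|u_k|.$$
Set $G_{kk}(u)=\hat z_k(u)/u_k$ for $u_k\ne0$, and $G_{kk}(u)=0$ otherwise. $\square$

The next lemma constructs the unfavourable data. Most of the noise is placed in the last coordinate. Reducing the residual there is expensive, so almost no discrepancy remains available for the coordinate that carries the solution.

**Lemma 2.** *For every $K\ge\nu_0$ there is an admissible pair with*
$$\bar z_1=u_1=\bar z_r=0,\qquad \|\bar z\|\le K^{-p},\qquad \|u\|\le\varepsilon+K^{-p-1}$$
*and the following property. If $AG$ is symmetric, $\|G\|\le K$, and $z=Gu$ satisfies $\|Az-u\|\le\tau\varepsilon$, then*
$$\bar\gamma\le K^{2p+2}\Big(\eta\varepsilon^2+\frac{\varepsilon}{\nu}\big(K^{-p}+2|z_r|\big)\Big). \tag{4}$$

Proof. Note that $\varepsilon K^{p+1}\ge1$. If $K/\nu\ge x_p/\Lambda$, then $\varepsilon K^{p+2}/\nu\ge x_p/\Lambda\ge\bar\gamma$, and the zero pair will do.

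Let $K/\nu<x_p/\Lambda$, and let $j$ be the first index with $K\rho_j\le x_p$. Since $K\rho_1\ge1$ and $K\rho_{r-1}<x_p$, we have $1<j<r$. The number $x=K\rho_j$ lies in $(x_p/\Lambda,x_p]$. The function $(1-x)^2/(2-x)$ decreases on $[0,1]$, so $\varphi_p(x)\ge\bar\gamma$.

Put $q=1-x$, $d=\rho_j^{p+1}$ and
$$a=\frac{q^2d}{1-q^2}=K^{-p-1}\frac{x^pq^2}{2-x}\le\varepsilon,\qquad b=\sqrt{\varepsilon^2-a^2}.$$
Take $\bar z=\rho_j^pe_j$ and $\xi=ae_j+be_r$. This pair is admissible and satisfies the stated bounds. Its data are $u_j=d/(1-q^2)$ and $u_r=b$. Direct calculation gives
$$q^2u_j^2-a^2=\frac{q^2d^2}{1-q^2}=\frac{\varphi_p(x)}{K^{2p+2}},\qquad Kqu_j=\rho_j^p\,\frac{1-x}{2-x}\le\frac{K^{-p}}2. \tag{5}$$

For $F=AG$ we have $|F_{jj}|\le K\rho_j=x$. By symmetry, $|F_{jr}|=|F_{rj}|\le K/\nu$. Therefore
$$(u-Az)_j\ge qu_j-Kb/\nu,\qquad (u-Az)_r\ge b-|z_r|/\nu .$$
Apply the inequality $s^2\ge c^2+2c(s-c)$ to these two residuals, with $c=qu_j$ and $c=b$ respectively:
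$$(1+\eta)\varepsilon^2\ge q^2u_j^2+b^2-\frac{2b}{\nu}\big(Kqu_j+|z_r|\big).$$
Substituting $b^2=\varepsilon^2-a^2$, $b\le\varepsilon$ and (5), we obtain (4). $\square$

The third lemma shows that no data are substantially worse.

**Lemma 3.** *Let $T>0$, $0\le\lambda\le T$ and*
$$\varepsilon^2T^{2p+2}(\eta+2\lambda/\nu)\ge\gamma_p. \tag{6}$$
*Put $K=T+\nu_0$ and $q_k=(1-K\rho_k)_+$. There is $\theta\in(0,1]$ with $1-\theta\le\lambda/\nu$ such that every admissible pair satisfies*
$$\sum_k\max\{q_k|u_k|,\ \theta|\xi_k|\}^2\le\tau^2\varepsilon^2. \tag{7}$$

Proof. Set
$$y=\frac{\gamma_p}{\varepsilon^2T^{2p+2}},\qquad y_1=(y-\eta)_+,\qquad \theta=(1+y_1)^{-1/2}.$$
By (6), $y_1\le2\lambda/\nu$. Hence $1-\theta\le y_1/2\le\lambda/\nu$.

Fix $k$ with $q_k>0$. Put $x=T\rho_k$ and $t=\nu_0\rho_k$, so that $q_k=1-x-t$. Define
$$y_2=\frac{t^{2p+2}}{y}=\frac{x^{2p+2}}{\gamma_p},\qquad H=(1-x)^{-2}-1=\frac{x(2-x)}{(1-x)^2}.$$
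The definition of $\gamma_p$ gives $y_2\le H$. Also $y_1\le2T/\nu\le2x\le H$. Since $y_1y_2\le t^{2p+2}\le t^2$, the smaller of $y_1,y_2$ is at most $t$. Consequently
$$(1+y_1)(1+y_2)\le(1+H)(1+t)\le(1-x)^{-2}(1-t)^{-2}\le q_k^{-2}.$$
By the Cauchy inequality,
$$u_k^2=(\xi_k+\varepsilon t^{p+1}w_k)^2\le(1+y_2)(\xi_k^2+y\varepsilon^2w_k^2).$$
Thus the $k$th term of (7) is at most $\theta^2(\xi_k^2+y\varepsilon^2w_k^2)$. This is also true when $q_k=0$. The sum is therefore at most $\theta^2(1+y)\varepsilon^2$, and it remains to note that $1+y\le(1+y_1)(1+\eta)$. $\square$

## 4. Formulation of the problem, the lower bounds and their justification

We call a method *$K$-conditioned* if it has at least one of the following properties.

A) $\|A\|\,\|z(u)-z(u')\|\le K\|u-u'\|$ for all $u,u'\in\mathcal U$.

B) For each $u\in\mathcal U$ we have $z(u)=G(u)u$, where $AG(u)$ is symmetric and $\|A\|\,\|G(u)\|\le K$.

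Property A) places no restriction on the structure of the method. The symmetry in B) holds for all spectral methods. It also holds for $G=(A^TA+L^TL)^{-1}A^T$ and for $G=W(AW)^+$, where the stabilizer $L$ and the basis $W$ may depend on $u$.

For a spectral method with $\|B\|\ge\|A\|$, the bound $\nu_s(B)\le K$ implies B). Remark 1 treats $\nu_s(B)$ without this assumption on $\|B\|$.

Our problem is to find the least $K$ for which a $K$-conditioned method exists. For Lipschitz methods and for spectral methods it can be solved exactly.

**Theorem 1.** *For every matrix, in the normalization of Sect. 2, the least Lipschitz constant of a method equals the least value of $\sup_u\|B(u)^+\|$ over spectral methods. Their common value is*
$$K_*=\inf_{y>0}\ \max_k\ \frac1{\rho_k}\left(1-\frac{\tau}{\sqrt{(1+y)\big(1+\rho_k^{2p+2}/(\varepsilon^2y)\big)}}\right). \tag{8}$$
*Both minima are attained by the linear method with $\sigma_k=\max\{\rho_k,1/K_*\}$.*

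Proof. Suppose that either quantity is at most $K$ for some method. Using Lemma 1 in the Lipschitz case, we get a method $G(u)u$ with diagonal $G(u)$ and $\|G(u)\|\le K$. Since $|1-\rho_kG_{kk}|\ge(1-K\rho_k)_+$, it follows that $\|Q_Ku\|\le\tau\varepsilon$ on $\mathcal U$.

Conversely, the choice $\sigma_k=\max\{\rho_k,1/K\}$ has residual $Q_Ku$, and both quantities are at most $K$ for it. So both minima equal the least $K$ with $\max_{\mathcal U}\|Q_Ku\|\le\tau\varepsilon$. This $K$ is positive, because $\max_{\mathcal U}\|u\|=1+\varepsilon>\tau\varepsilon$.

To compute it we use the two-constraint duality familiar from optimal recovery [10]. Let $q_k$ be the diagonal entries of $Q_K$, and let $\pi$ run over probability vectors. Then
$$\max_{\mathcal U}\|Q_Ku\|^2=\max_{\|v\|=1}\big(\|A^{p+1}Q_Kv\|+\varepsilon\|Q_Kv\|\big)^2=\max_\pi\inf_{y>0}\sum_k\pi_kq_k^2(1+y)\Big(\varepsilon^2+\frac{\rho_k^{2p+2}}y\Big).$$
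The last sum is linear in $\pi$ and convex in $y$, and $\pi$ ranges over a compact convex set. By the minimax theorem the value equals
$$\inf_{y>0}\max_k\,q_k^2(1+y)\big(\varepsilon^2+\rho_k^{2p+2}/y\big).$$
This infimum is attained: the function of $y$ either vanishes identically or tends to infinity at both ends of $(0,\infty)$. Requiring the value to be at most $\tau^2\varepsilon^2$ and solving for $K$ gives (8). $\square$

We now turn to explicit bounds, which cover all of B) and take accuracy into account. The assumption $K\ge\nu_0$ below can always be met by replacing $K$ with $\max\{K,\nu_0\}$.

**Theorem 2.** *Let a method be $K$-conditioned, with $K\ge\nu_0$.*

*1) If its error is at most $C\omega$ for all admissible pairs, where $C=\infty$ is allowed, then*
$$\varepsilon^2K^{2p+2}\Big(\eta+\frac{2\min\{K,C\nu_0\}+3\nu_0}{\nu}\Big)\ge\bar\gamma. \tag{9}$$

*2) If it is stable, in the sense that*
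$$\|z(u)-\bar z\|\le C\big(\|\bar z\|+\delta/\rho_1\big) \tag{10}$$
*for all admissible pairs, then $K\ge\big(\bar\gamma/(4C+2)\big)^{1/(p+2)}S$, where*
$$S=\min\Big\{\Big(\frac\nu\varepsilon\Big)^{\frac1{p+2}},\ \Big(\frac\nu{\varepsilon^2}\Big)^{\frac1{2p+2}},\ \Big(\frac1{\eta\varepsilon^2}\Big)^{\frac1{2p+2}}\Big\}.$$
*The last entry is omitted when $\eta=0$.*

Condition (10) is natural for a method that is not told the class $M$. It holds whenever the error is at most $CR$ on every ball $M_{0,R}$ with $R\ge\delta/\rho_1$.

Proof. By Lemma 1 we may assume B). Apply the method to the pair from Lemma 2.

1) We have $|z_r|\le K\|u\|\le K\varepsilon+K^{-p}$. Since $\bar z_r=0$, we also have $|z_r|\le C\omega=C\nu_0\varepsilon$. Together with $K^{-p}\le\nu_0^{-p}=\nu_0\varepsilon$, this gives
$$K^{-p}+2|z_r|\le\varepsilon\big(2\min\{K,C\nu_0\}+3\nu_0\big).$$
Now (9) follows from (4).

2) Here $|z_r|\le C(K^{-p}+\varepsilon)$, and (4) gives
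$$\bar\gamma\le\eta\varepsilon^2K^{2p+2}+(2C+1)\frac{\varepsilon K^{p+2}}\nu+2C\,\frac{\varepsilon^2K^{2p+2}}\nu .$$
If $K<S$, the right-hand side is at most $(4C+2)(K/S)^{p+2}$, which proves the claim. If $K\ge S$, the claim holds because $\bar\gamma<1$. $\square$

**Remark 1.** *Lowering or discarding the largest singular values does not evade (9).* Let $\varepsilon\le1/8$ and $c=\varepsilon^{1/3}$. Suppose that a spectral method has error at most $C\omega$ and $\nu_s(B(u))\le K$ on $\mathcal U$, where $K\ge\nu_0$. Then (9) holds with $K$ replaced by $K'=(1+\sqrt2c^2)K$ and $\bar\gamma$ by $(1-c^2)\bar\gamma$.

Indeed, apply Lemma 2 with $K'$ to the class of radius $\sqrt{1-c^2}$. After rescaling, it gives a pair $(\bar z,u)$ for which (4) holds with these replacements. The pair $(\bar z+ce_1,u+ce_1)$ is admissible for $M$. Let $B$ be the matrix chosen for it.

The first residual coordinate is at most $\sqrt2\varepsilon<c$ in modulus. Hence $\sigma_1\ne0$ and $|1-1/\sigma_1|\le\sqrt2c^2$, so $\|B^+\|\le K/\sigma_1\le K'$. Since $B$ is diagonal, removing $ce_1$ from the data does not increase the residual and does not change $z_r$. The proof of part 1) therefore applies to $G=B^+$. $\square$

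**Theorem 3.** *Let $\eta=0$, and let $K_{\min}$ be the infimum of those $K$ for which a $K$-conditioned method exists. Then*
$$\Lambda^{-\frac{2p+1}{2p+3}}\,T_p-\tfrac32\nu_0\ \le\ K_{\min}\ \le\ K_*\ \le\ T_p+\nu_0,\qquad T_p=\Big(\frac{\gamma_p\,\nu}{2\varepsilon^2}\Big)^{\frac1{2p+3}}. \tag{11}$$
*For fixed $p$, as $\Lambda\to1$ and $\nu/\nu_0\to\infty$, we thus have $K_{\min}\sim K_*\sim T_p$. If also $\varepsilon\to0$, the least value of $\sup_u\nu_s(B(u))$ over spectral methods is asymptotic to $T_p$. For a ball,*
$$T_0=\left(\frac{\nu}{(11+5\sqrt5)\,\varepsilon^2}\right)^{1/3}.$$

Proof. Lemma 3 with $\lambda=T=T_p$ gives $\|Q_Ku\|\le\varepsilon$ on $\mathcal U$ for $K=T_p+\nu_0$. By the proof of Theorem 1, $K_*\le T_p+\nu_0$.

Now take a $K$-conditioned method and put $K_1=\max\{K,\nu_0\}$. Bernoulli's inequality and (9) with $C=\infty$ give
$$\big(K_1+\tfrac12\nu_0\big)^{2p+3}\ge K_1^{2p+2}\big(K_1+\tfrac32\nu_0\big)\ge\Lambda^{-2p-1}T_p^{2p+3}.$$
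Since $K_1\le K+\nu_0$, the lower bound in (11) follows.

The asymptotic relations follow from $(T_p/\nu_0)^{2p+3}=\gamma_p\nu/(2\nu_0)\to\infty$. For $\nu_s$, the lower bound is obtained in the same way from Remark 1. The upper bound is given by the matrix of Theorem 1, whose condition number is $\max\{1,K_*\}$. $\square$

## 5. Specific methods that attain the bounds

All three spectral methods below have $\|B\|=\|A\|$, so for them $\nu_s(B)=\|A\|\,\|B^+\|$. The first and third have the form $\sigma_k=\rho_kx_k(h)$ used in [3], with continuous nondecreasing factors $x_k(h)\ge1$. Unlike in [3], the leading factors are exactly one and no factor is ever set to zero.

**Raising the small singular values.** Put $\sigma_k=\max\{\rho_k,h\}$, and choose the largest $h\in[\rho_r,\rho_1]$ for which (1) holds. The residual is $Q_{1/h}u$, so $h\ge\min\{1,1/K_*\}$ and
$$\nu_s(B)\le\max\{1,K_*\}.$$
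The method does not use $p$ or $R$, and it attains the upper bound in (11) on every class at once. However, (9) shows that at the exact level, for bounded $\Lambda$, its worst-case error divided by $\omega$ tends to infinity with $\nu/\nu_0$.

**A method with prescribed accuracy.** Fix $K\ge\nu_0$ and let $J=\{k:\rho_k<1/\nu_0\}$. Keep $\sigma_k=\rho_k$ for $k\notin J$. For $k\in J$, choose $\sigma_k\in[\max\{\rho_k,1/K\},1]$ so as to minimize $\sum_{k\in J}u_k^2/\sigma_k^2$ subject to (1). This is a convex problem in the variables $1/\sigma_k$.

**Theorem 4.** *Let $1\le C<\infty$, $T>0$ and*
$$\varepsilon^2T^{2p+2}\Big(\eta+\frac{2\min\{T,C\nu_0\}}{\nu}\Big)\ge\gamma_p. \tag{12}$$
*Then for $K=T+\nu_0$ this problem is solvable for every $u\in\mathcal U$. The resulting method satisfies $\nu_s(B)\le T+\nu_0$ and has error at most $(C+2)\omega$ for all admissible pairs.*

Proof. Take $q_k$ and $\theta$ from Lemma 3 with $\lambda=\min\{T,C\nu_0\}$. For $k\in J$, as $\sigma_k$ runs over its interval, the modulus $s_k$ of the $k$th residual coordinate runs over $[\,q_k|u_k|,\ (1-\rho_k)|u_k|\,]$. Choose $s_k$ to be the point of this interval nearest to $\theta|\xi_k|$. Then
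$$\min\{\theta|\xi_k|,(1-\rho_k)|u_k|\}\le s_k\le\max\{\theta|\xi_k|,q_k|u_k|\}.$$
The right inequality and (7) show that this choice is feasible. A minimizer therefore exists, by compactness.

The left inequality shows that the corresponding vector $z'$ satisfies
$$|z'_k|=\frac{|u_k|-s_k}{\rho_k}\le\max\Big\{\frac{|u_k|-\theta|\xi_k|}{\rho_k},\ |u_k|\Big\}\le|\bar z_k|+C\nu_0|\xi_k|.$$
Here we used $(1-\theta)/\rho_k\le\lambda\le C\nu_0$ and $C\nu_0\ge1$. Hence the minimizer satisfies $\|z_J\|\le\|\bar z_J\|+C\nu_0\|\xi_J\|$, where the subscript denotes restriction to $J$.

Since $\|\bar z_J\|\le\nu_0^{-p}=\omega$, the error on $J$ is at most $2\omega+C\nu_0\|\xi_J\|$. Outside $J$ it is at most $\nu_0\|\xi_{J^c}\|$. The total error is thus at most $2\omega+C\nu_0\|\xi\|\le(C+2)\omega$. Finally, all $\sigma_k$ lie in $[1/K,1]$. $\square$

The sufficient condition (12) differs from the necessary condition (9) only by the term $3\nu_0$ and the power of $\Lambda$. In particular, let $\eta=0$ and fix $p$ and $C\ge3$. For bounded $\Lambda$ and sufficiently large $\nu/\nu_0$, the least $K$ compatible with error $C\omega$ satisfies
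$$\Big(\frac{\bar\gamma\,\nu}{(2C+3)\nu_0\varepsilon^2}\Big)^{\frac1{2p+2}}\le K\le\Big(\frac{\gamma_p\,\nu}{(2C-4)\nu_0\varepsilon^2}\Big)^{\frac1{2p+2}}+\nu_0 . \tag{13}$$

**Remark 2.** *The same order is attainable for the Lipschitz constant, with error $(C+3)\omega$.* Let $C\ge1$, $\lambda=C\nu_0\le\nu$, $\alpha=\varepsilon^2(\eta+\lambda/\nu)$ and $B=\mathrm{diag}(\max\{\rho_k,1/\lambda\})$. Define
$$v(u)=\arg\min_{\|v\|\le1}\big\{\|A^{p+1}v-Q_\lambda u\|^2+\alpha\|v\|^2\big\},\qquad z(u)=B^{-1}u+A^pv(u).$$
Then $Az-u=A^{p+1}v-Q_\lambda u$. Comparison with $v=Q_\lambda w$ gives $\|Az-u\|^2\le(1-\lambda/\nu)^2\varepsilon^2+\alpha\le\tau^2\varepsilon^2$.

Next, $z-\bar z=B^{-1}\xi+A^p(v-Q_\lambda w)$, where $\|v-Q_\lambda w\|\le2$ and $\|A^{p+1}(v-Q_\lambda w)\|\le3\varepsilon$. By (3), the error is at most $(C+3)\omega$.

Finally, adding the optimality conditions for two data vectors gives
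$$\|A^{p+1}\Delta v\|^2+\alpha\|\Delta v\|^2\le\|A^{p+1}\Delta v\|\,\|\Delta u\|.$$
Thus $\|A^{p+1}\Delta v\|\le\|\Delta u\|$ and $\|\Delta v\|\le\alpha^{-1/2}\|\Delta u\|$. By (3), the Lipschitz constant is at most $C\nu_0+\alpha^{-1/(2p+2)}$. $\square$

**Reflecting the small singular values.** The method of Theorem 4 needs to know $M$. The following one, like MPMI, needs only $A$, $u$ and the discrepancy level. Put
$$\sigma_k=\min\big\{\rho_1,\ \max\{\rho_k,\ h^2/\rho_k\}\big\}, \tag{14}$$
and choose the largest $h\in[\rho_r,\rho_1]$ for which (1) holds. Without the cap $\rho_1$ this would be the filter of [7]. The cap keeps the reflected values $h^2/\rho_k$ from spoiling the condition number.

**Theorem 5.** *For every matrix, every class $M_{p,R}$ with $\varepsilon\le1$ and every admissible pair, method (14) satisfies*
$$\|z-\bar z\|\le\min\{9\omega,\ 3\|\bar z\|+\delta/\rho_1\},\qquad \nu_s(B)\le2S.$$
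*For $p=0$ it also satisfies $\nu_s(B)\le\sqrt{2\nu/\varepsilon}$.*

Proof. Put
$$f_k=\rho_k/\sigma_k=\max\{\rho_k,\min\{1,\rho_k^2/h^2\}\},\qquad q_k=1-f_k,\qquad Q=\mathrm{diag}(q_k).$$
The residual $Qu$ depends continuously on $h$ and vanishes at $h=\rho_r$, so the method is well defined. All $\sigma_k$ lie in $[h,1]$, hence $\nu_s(B)\le1/h$. The error is
$$z-\bar z=-Q\bar z+B^{-1}\xi .$$
Since $\|AQ\bar z\|\le\|Qu\|+\|Q\xi\|\le(1+\sqrt2)\varepsilon$, inequality (3) gives
$$\|Q\bar z\|\le\min\{\|\bar z\|,\ (1+\sqrt2)\omega\}. \tag{15}$$
If $h=1$, then $B=I$, and all claims follow from (15), $\varepsilon\le\omega$ and $S\ge1$.

Let $h<1$. Then $\|Qu\|=\tau\varepsilon$. Put $m_k=1-q_k^2\ge f_k$ and $b_k=\rho_k\bar z_k$. Using $2q_k^2b_k\xi_k\le\frac12m_k\xi_k^2+2q_k^4b_k^2/m_k$, we get
$$q_k^2u_k^2\le\Big(1-\frac{m_k}2\Big)\xi_k^2+\frac{q_k^2(1+q_k^2)}{m_k}\,b_k^2\le\Big(1-\frac{f_k}2\Big)\xi_k^2+2h^2q_k^2\bar z_k^2 .$$
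The second step uses $m_k\ge\rho_k^2/h^2$ whenever $q_k>0$. Summation gives
$$(1+\eta)\varepsilon^2\le\sum_k\Big(1-\frac{f_k}2\Big)\xi_k^2+2h^2\|Q\bar z\|^2. \tag{16}$$

We first estimate the error. Since $\|\xi\|\le\varepsilon$, (16) implies $\sum_kf_k\xi_k^2\le4h^2\|Q\bar z\|^2$. For each $k$, either $\sigma_k=1$ or $f_k\le\rho_k^2/h^2$. In both cases $\sigma_k^{-2}=f_k^2/\rho_k^2\le f_k/h^2+1$. Therefore
$$\|B^{-1}\xi\|^2\le4\|Q\bar z\|^2+\varepsilon^2,\qquad \|z-\bar z\|\le3\|Q\bar z\|+\varepsilon .$$
Together with (15), this proves the error bounds.

We now estimate $h$. We have $f_k\ge f_r=\max\{1/\nu,(\nu h)^{-2}\}$. Also $\|Q\bar z\|\le h^p$, because $q_k=0$ for $\rho_k\ge h$. Hence (16) yields $\varepsilon^2(2\eta+f_r)\le4h^{2p+2}$. It follows that
$$h^{-(p+2)}\le\frac{2\nu}\varepsilon,\qquad h^{-(2p+2)}\le\frac{4\nu}{\varepsilon^2},\qquad \eta\,h^{-(2p+2)}\le\frac2{\varepsilon^2}.$$
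These inequalities give both bounds on $\nu_s(B)$. $\square$

Thus method (14) has the optimal order of accuracy for all $p\ge0$, even at the exact level. By Theorem 2, when $\Lambda$ is bounded and $S/\nu_0$ is large, no stable method is better conditioned by more than a factor depending only on $p$, $\Lambda$ and its constant $C$ in (10).

## 6. Numerical illustration and conclusions

Take $r=1991$ and $\nu=3.37\cdot10^{19}$, the size and condition number reported for the model problem in [3]. Let the singular values form a geometric progression, so that $\Lambda<1.023$. Table 1 lists the worst-case values of $\|A\|\,\|B^+\|$ for $p=0$ and $\varepsilon=0.01$. The entries are evaluations of the proved bounds, not results of simulation.

**Table 1.** Worst-case conditioning for a geometric spectrum.

| Requirement | Every method: at least | Methods of Sect. 5: at most | MPMI |
|---|---|---|---|
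| $\eta=0$ | $2.45\cdot10^{7}$ | $2.48\cdot10^{7}$ | at least $2.2\cdot10^{19}$ |
| $\eta=0$, error $\le10R$ | $3.5\cdot10^{9}$ | $4.4\cdot10^{9}$ | requirement fails |
| $\eta=0$, (10) with $C=3$ | $4.6\cdot10^{9}$ | $8.3\cdot10^{10}$ | requirement fails |
| $\eta=10^{-4}$ | $2.9\cdot10^{3}$ | $3.2\cdot10^{3}$ | at least $1.3\cdot10^{6}$ |

In this example the guarantee of the MPMI method can be improved by about twelve orders of magnitude, and the remaining room for improvement is about one percent.

These are worst-case results in the deterministic error model in which the theory of [3] is stated. The extremal noise is concentrated near the last singular vector. There is therefore no conflict with the small condition numbers observed in [3] for random noise. Nor is there a conflict with its convergence theorem, which concerns a fixed matrix and $\delta\to0$.

At the exact discrepancy level, for bounded $\Lambda$, the dependence on $\nu$ can be reduced to a fractional power but cannot be removed. Removing it requires $\eta>0$. For fixed $\eta>0$ and $\nu\to\infty$, (9) and (12) place the least value of $\max\{K,\nu_0\}$, in the limit, between $(\bar\gamma/(\eta\varepsilon^2))^{1/(2p+2)}$ and $(\gamma_p/(\eta\varepsilon^2))^{1/(2p+2)}+\nu_0$. For stable methods we have determined only the order, and the sharp constant remains open.
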